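# Loss of accommodation and universal dynamics in weakly coupled Duhem hysteresis operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar Duhem operator with an anhysteresis curve accommodates when it satisfies Babuška's monotonicity conditions: under a periodic input, its output settles on a closed loop. We show that elastic coupling of arbitrarily small spectral norm can destroy this property. We consider locally Lipschitz operators of this class whose two vector fields have a strictly monotone difference, and which have an exponentially attracting, lens-shaped loop. The Dahl model, the usual Bouc–Wen models and known butterfly models are included. For each such operator and each continuous self-map of a cube, we construct a finite network of identical copies whose period map approximates the given map on a trapping region. The coupling matrix is symmetric, positive definite and arbitrarily small in spectral norm, and a single simple periodic input drives the network. Subharmonics of every order and chaotic responses therefore occur, with an amplitude that does not vanish with the coupling. The networks grow as the coupling decreases. For input-independent vector fields and general periodic loads, the critical coupling norm for $n$ elements is of exact order $n^{-1/2}$.

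## I. INTRODUCTION

Hysteretic materials and devices are usually characterized by cycling them until their input-output plot closes into a loop. The Duhem model [1], [2] describes them by two differential equations, one for increasing and one for decreasing inputs. The convergence of its output to a closed loop under a periodic input is called accommodation. Conditions for it were given by Oh and Bernstein [3] for semilinear models and by Ikhouane [4] for Babuška's model. Vasquez-Beltran, Jayawardhana and Peletier [5] then treated general scalar operators with an anhysteresis curve. They showed that two monotonicity inequalities, Babuška's conditions, suffice under simple periodic inputs, whatever the signs of the slopes, and they used this freedom to construct butterfly loops.

A hysteretic element is seldom used alone. Joints and dampers are mounted in an elastic frame, and the actuators of the deformable mirrors that motivate [5] act on a common plate. Under slow loading, the inputs and outputs of elements attached to a linear elastic structure satisfy $u=r-Cy$. Here $r$ is the load and $C$ is a symmetric positive definite compliance matrix. The question is whether the assembly accommodates as its elements do. For elastic-perfectly plastic elements it does, for every $C$. This result goes back to Frederick and Armstrong [6] and follows from a theorem of Krejčí [7]; see [8] for spring networks. Since Duhem elements forget their initial state, one might expect the same of them, at least when $C$ is small.

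Responses that do not repeat with the load are known in other settings. Period doubling has been computed for hysteretic oscillators with inertia [9]. Under quasi-static loading, subharmonics occur in spin glasses [10], in clusters of interacting two-state hysterons [11], and in Coulomb friction with coupled normal and tangential forces [12]. The networks studied here have no inertia, no jumps and no bistable elements.

In this paper we show that such networks can nevertheless approximate the dynamics of any continuous self-map of a cube. The operator is prescribed, and only the coupling and the load are designed. Section II states our two assumptions. The first is a slightly strengthened form of Babuška's conditions, and the second asks for one exponentially attracting, lens-shaped loop.

Our first main contribution, in Section III, concerns general periodic loads. We approximate any given map by the period map of $n$ elements whose coupling has spectral norm $O(n^{-1/2})$. For vector fields that do not depend on the input, a small-gain estimate shows that this order is optimal.

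Our second and principal contribution, in Section IV, obtains the same dynamics from one simple periodic input, still with arbitrarily small coupling. It gives a dichotomy for continuously differentiable operators that satisfy the first assumption and have a nondegenerate anhysteresis curve. Either all their loops collapse onto that curve, or their weakly coupled networks are universal. These are existence results: the networks are large, and the behavior is established on a region of initial states, not on all of them.

The construction combines two effects. By Babuška's conditions, an element that is cycled forgets its state *monotonically*, so the total variation of the disturbance that it sends to its neighbors measures what it forgets. A Duhem element away from its anhysteresis curve drifts in proportion to the total variation of a small input, an effect familiar from endochronic models [13]. We couple the elements through a Hadamard matrix, so that the disturbances nearly cancel while their variations add. The approach of ruling out a convergence theory by realizing arbitrary dynamics follows Smale [14].

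## II. PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the other usual vector and induced norms. The absolute value $|z|$ is taken componentwise. Signals are locally absolutely continuous. On an interval $[t_0,t_1]$ we use the norm
$$\|v\|_W=\|v(t_0)\|+\int_{t_0}^{t_1}\|\dot v\|\,dt,$$
which dominates the supremum norm.

Unless stated otherwise, *periodic* means $2$-periodic, and *antiperiodic* means $v(t+1)=-v(t)$. Let $w$ be the antiperiodic triangular wave with $w(t)=2t-1$ on $[0,1]$. A nonconstant periodic signal is *simple* if it rises monotonically to its maximum and falls monotonically back. All systems below are rate-independent, so $w$ represents every simple periodic input up to a change of time and an affine change of values.

The Duhem operator maps an input $u$ and an initial value $y(0)$ to the solution of
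$$\dot y=f(u,y,\dot u),\qquad f(u,y,v)=\begin{cases}f_1(u,y)v,&v\ge0,\\ f_2(u,y)v,&v<0.\end{cases}\tag{1}$$
Equivalently, $f=Fv+G|v|$, where $F=(f_1+f_2)/2$ and $G=(f_1-f_2)/2$. The following is assumed throughout.

**(A1)** The functions $f_1,f_2$ are locally Lipschitz on $\mathbb R^2$. They satisfy Babuška's conditions: $f_1$ is nonincreasing and $f_2$ is nondecreasing in $y$. Moreover, $G$ is strictly decreasing in $y$ and vanishes on the graph of a continuous function $\alpha$, the *anhysteresis curve*.

For a periodic input $u$, let $P_u$ be the map $y(0)\mapsto y(2)$. The first lemma records accommodation in the form that we need (compare [5, Section III]).

**Lemma II.1.** *The following statements hold.*

*a) The difference of two outputs with the same input keeps its sign, and its absolute value is nonincreasing.*

*b) If $u$ is periodic and nonconstant, then $|P_u(s)-P_u(s')|<|s-s'|$ for $s\ne s'$, and there is a unique periodic output $\Psi(u)$. For inputs with values in a compact interval $J$, these periodic outputs are uniformly bounded.*

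*Proof.* Babuška's conditions say that $f$ is nonincreasing in $y$, which gives a).

Let $u$ take values in $J$ and let $m>\max_J\alpha$. While $y\ge m$ we have $\dot y\le F(u,m)\dot u+G(u,m)|\dot u|$, with $G(u,m)<0$. Hence $y\le\max\{y(0),m\}+\int_J|F(s,m)|\,ds$, and a symmetric bound holds from below. Outputs therefore exist for all time. The orbits of the nondecreasing map $P_u$ are bounded, so they converge to fixed points. By the same differential inequality, a periodic output cannot stay above $m$ for a whole period. It thus satisfies
$$y\le m+\int_J|F(s,m)|\,ds,\tag{2}$$
together with the symmetric lower bound.

Suppose that two outputs $y,\tilde y$ keep a constant nonzero distance over a period. Reparameterize time so that $|\dot u|=1$ almost everywhere, and let $Z_i=\{t:f_i(u,y)=f_i(u,\tilde y)\}$. Almost every time with $\dot u=1$ lies in $Z_1$, and almost every time with $\dot u=-1$ lies in $Z_2$. These closed sets are therefore nonempty and cover the period. They are disjoint because $G$ is strictly decreasing, which contradicts connectedness. This proves the strict inequality, and uniqueness follows. $\square$

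For a simple periodic input, the phase plot of $\Psi(u)$ is a *loop*. Its ascending and descending branches $y_+$ and $y_-$ have common endpoints and satisfy $y_+'=f_1(u,y_+)$ and $y_-'=f_2(u,y_-)$. In particular, their derivatives are Lipschitz. Our second assumption concerns a single loop, which may be as small as we like.

**(A2)** There is a loop with $y_+\not\equiv y_-$ that has two properties. It is *lens-shaped*: for some constant $c$, either $y_+''\le c\le y_-''$ almost everywhere or $y_-''\le c\le y_+''$ almost everywhere. It is *exponentially attracting*: its period map, started at the minimum of the input, has a Lipschitz constant $\vartheta<1$ near its fixed point.

**Lemma II.2.** *Assumption (A2) holds in each of the following cases.*

*a) For some $u_0$, the functions $f_1,f_2$ are $C^1$ near $(u_0,\alpha(u_0))$, and at this point $\partial_yG<0$ and $f_1\ne\alpha'(u_0)$.*

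*b) The functions $f_1,f_2$ do not depend on $u$, and $f_1(\alpha)\neq0$.*

*Proof.* a) By the implicit function theorem, $\alpha'=-\partial_uG/\partial_yG$. By (2), the loop over $[u_0-\lambda,u_0+\lambda]$ shrinks to $(u_0,\alpha(u_0))$ as $\lambda\to0$. Thus $y_+''=\partial_uf_1+f_1\partial_yf_1$ and $y_-''=\partial_uf_2+f_2\partial_yf_2$ tend uniformly to constants whose difference is $2\,\partial_yG\cdot(f_1-\alpha')\ne0$. Small loops are therefore lens-shaped and have distinct branches. Their period maps are $C^1$ near the fixed point, where the derivative is
$$\exp\int\big(\partial_yf_1(u,y_+)-\partial_yf_2(u,y_-)\big)\,du.$$
This is less than one for small $\lambda$, since the integrand tends to $2\partial_yG<0$.

b) Take any loop, with values $y_L$ and $y_U$ at the lower and upper ends of the input range. If $y_+\equiv y_-$, then $G(y_+)\equiv0$, so $y_+\equiv\alpha$ and $f_1(\alpha)=0$, which is excluded. Each branch solves an autonomous scalar equation and is constant or strictly monotone. As the branches differ and share their endpoints, both are strictly monotone in the same direction. By Babuška's conditions, one is concave and the other is convex.

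The fields do not vanish along the loop. The period map is therefore $C^1$ near $y_L$, where its derivative is
$$\frac{f_1(y_U)}{f_1(y_L)}\cdot\frac{f_2(y_L)}{f_2(y_U)}.$$
Both factors lie in $(0,1]$ by Lemma II.1a). They cannot both equal one, because $G(y_L)\ne G(y_U)$. $\square$

Whenever (A2) is assumed, we change the input affinely so that its loop lies over $[-1,1]$. This only rescales coupling matrices by a fixed positive factor. We call the endpoints $(-1,y_L)$ and $(1,y_U)$ the *tips*, and write $G_L,G_U$ for the values of $G$ there. The function $y_+-y_-$ is concave or convex, vanishes at $\pm1$, and is not identically zero. Its derivatives at the ends are $2G_L$ and $2G_U$. Consequently,
$$G_LG_U<0,\qquad \int_{-1}^1(y_+-y_-)\,du\ne0.\tag{3}$$

We work in a compact rectangle $\mathcal R=J\times Y$. Here $J\supset[-2,2]$ is arbitrary, and the interior of $Y$ contains the values of $\Psi(u)$ for all nonconstant periodic inputs with values in $J$. Let $\kappa$ bound $|f_1|$, $|f_2|$ and their Lipschitz constants for $\|\cdot\|_1$ on $\mathcal R$. A *network* is a system
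$$u=r-Cy,\qquad \dot y_i=f(u_i,y_i,\dot u_i),\quad i=1,\dots,n,\tag{4}$$
with a periodic load $r$ and a symmetric positive definite matrix $C$ such that $\kappa\|C\|<1$. Its *period map* is $P:y(0)\mapsto y(2)$. The network *accommodates* if every solution whose pairs $(u_i,y_i)$ remain in $\mathcal R$ is asymptotic to a periodic function.

In the proofs we compose $f_1$ and $f_2$ with the nearest-point projection onto $\mathcal R$, so that the bounds by $\kappa$ hold globally. The solutions that we construct stay in the interior of $\mathcal R$. They are therefore also the unique solutions of the unmodified equations.

**Lemma II.3.** *For any matrix $C$ with $\kappa\|C\|<1$, the initial value problem (4) has a unique solution. Solutions for two loads $r,\tilde r$ on a compact interval satisfy*
$$\|y-\tilde y\|_W\le\Gamma\big(\|y(t_0)-\tilde y(t_0)\|+\|r-\tilde r\|_W\big),$$
*where $\Gamma$ depends only on $\kappa$, $\|C\|$ and a bound for the variation of $\tilde r$.*

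*Proof.* The map $v\mapsto f(r-Cy,y,\dot r-Cv)$, taken componentwise, is a contraction. Its fixed point is Lipschitz in $y$, with a constant proportional to $\|\dot r(t)\|$, so Carathéodory's theorem applies. Moreover,
$$\|\dot y-\dot{\tilde y}\|\le\kappa\|\dot u-\dot{\tilde u}\|+\kappa\big(\|u-\tilde u\|+\|y-\tilde y\|\big)\|\dot{\tilde u}\|,$$
and $\|\dot{\tilde u}\|\le\|\dot{\tilde r}\|/(1-\kappa\|C\|)$. Substitute $u-\tilde u=r-\tilde r-C(y-\tilde y)$, absorb the term $\kappa\|C\|\,\|\dot y-\dot{\tilde y}\|$, and apply Gronwall's inequality. $\square$

The case $n=1$, $C=0$ of this lemma is an estimate for a single element.

## III. THE DUHEM NETWORK WITH A GENERAL PERIODIC LOAD

We begin with a condition that preserves accommodation. We then construct networks that violate it although their spectral norm is small, and we compute their period maps.

### A. A small-gain condition

**Proposition III.1.** *If $f_1,f_2$ do not depend on $u$ and $\kappa\|C\|_1<1/2$, then the network accommodates under every periodic load.*

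*Proof.* Let $\delta=y-\tilde y$ be the difference of two solutions, and put $\theta=\kappa\|C\|_1$. Write $\dot\delta=p+q$ with $p_i=f(y_i,\dot u_i)-f(\tilde y_i,\dot u_i)$. Then $p_i\delta_i\le0$, with $p_i=0$ where $\delta_i=0$, and $\|q\|_1\le\theta\|\dot\delta\|_1$. Almost everywhere,
$$\frac{d}{dt}\|\delta\|_1\le-\|p\|_1+\|q\|_1\le-(1-2\theta)\|\dot\delta\|_1 .$$
Hence $\|\delta\|_1$ is nonincreasing, and $\delta$ has finite variation and converges.

Take $\tilde y=y(\cdot+2)$ with $y$ bounded. The limit of $\delta$ must then be zero, so every limit point of the sequence $y(2j)$ is a fixed point of $P$. The distance from $y$ to the corresponding periodic solution is nonincreasing and tends to zero. $\square$

### B. Transfer of memory between two banks

We assume (A2) from now on. Let $K>0$, let $N$ be a power of two, and let $H$ be Sylvester's symmetric Hadamard matrix of order $N$. Its entries are $\pm1$ and $H^2=NI$. We couple two banks of $N$ elements by
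$$C_0=\frac{2K}{\sqrt N}\,I+\frac KN\begin{pmatrix}0&H\\H&0\end{pmatrix}.\tag{5}$$
The eigenvalues of $C_0$ are $K/\sqrt N$ and $3K/\sqrt N$.

Divide the period into four equal *stages*, and each stage into $N+2$ equal *slots*. When describing a stage, we rescale time so that a slot has length one. In stages 1 and 3, the elements of the first bank are *senders* and those of the second bank are *receivers*. In stages 2 and 4 the roles are exchanged.

The load depends on an integer $k$ and on numbers $\mu,\eta>0$. Each of stages 1 and 2 also has its own table $\sigma\in\{-1,0,1\}^{N\times N}$ and vector $\beta\in[0,\infty)^N$. We define signals $u^*$ and $e$ in these two stages, starting from $u^*(0)=(-1,\dots,-1)$.

- For sender $i$, the signal $u_i^*$ rests outside slot $i$. In that slot it goes from $-1$ to $1$ by $2k+1$ full sweeps of $[-1,1]$, at speed $V=4k+2$.
- For receiver $j$, the signal $u_j^*$ has velocity $\eta\mu(K/N)H_{ji}\sigma_{ji}$ in slot $i\le N$. In slot $N+1$ it returns at constant speed to its value at the start of the stage. It rests in slot $N+2$.
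- The signal $e$ vanishes except in slot $N+2$. There its component for receiver $j$ is a symmetric triangular pulse of total variation $\beta_j$, and its components for the senders are zero.

Since $u^*(1)=-u^*(0)$, both signals extend antiperiodically. Stages 3 and 4 then have the tables $-\sigma$, and pulses of the same variations $\beta$. In the four stages, the receivers are held near the lower, upper, upper and lower tip, respectively. We write $F^\circ,G^\circ$ for the values of $F,G$ at the tip of the current stage.

Put
$$y_i^*=\Psi(u_i^*),\qquad r=u^*+C_0y^*+\eta e,\qquad \zeta=(y-y^*)/\eta .\tag{6}$$
Then $u-u^*=\eta(e-C_0\zeta)$. We denote the sender and receiver parts of $\zeta$ by $\zeta_S$ and $\zeta_R$. Superscripts $-$ and $+$ indicate values at the start and end of a stage.

For $z\in\mathbb R^N$, let $\|z\|_{\rm rms}=\|z\|/\sqrt N$. With the table of the current stage, define
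$$\Lambda(z)_j=\beta_j+\frac KN\sum_{i=1}^N\psi_{\sigma_{ji}}(z_i),\qquad \psi_{\pm1}(s)=\pm s,\quad\psi_0(s)=|s|.\tag{7}$$
This map is $K$-Lipschitz for $\|\cdot\|_{\rm rms}$. Reversing the sign of the table replaces $\Lambda(z)$ by $\Lambda(-z)$.

The next lemma says that a stage erases the senders and writes $G^\circ\Lambda(\zeta_S^-)$ on the receivers. It is important that $\eta$ does not depend on $N$.

**Lemma III.2.** *Let $K,B>0$ and $0<\tau<1$. There are $k,\mu,\eta$, a number $B_1\ge B$ and an integer $N_0$ such that the following holds for all $N\ge N_0$, all tables, and all $\beta$ with $\|\beta\|_\infty\le B$. The components of $u^*$ lie in $(-2,2)$. If a stage starts with*
$$\|\zeta_S^-\|_{\rm rms}\le B,\qquad\|\zeta_R^-\|_{\rm rms}\le B,\qquad\|\zeta^-\|_\infty\le6B_1,$$
*then all elements stay in the interior of $\mathcal R$ during the stage, and*
$$\|\zeta_S^+\|_{\rm rms}\le\tau,\qquad\|\zeta_R^+-\zeta_R^--G^\circ\Lambda(\zeta_S^-)\|_{\rm rms}\le\tau,\tag{8}$$
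$$\|\zeta_S^+\|_\infty\le2B_1,\qquad\|\zeta_R^+-\zeta_R^-\|_\infty\le B_1.\tag{9}$$

*Proof.* Choose $k$ so that $\vartheta^k\le1/6$ and $(1+\kappa K)B\vartheta^k\le\tau/3$. Let $\Gamma$ be the constant of Lemma II.3 for a single element and variation $V$. Set
$$Z_0=B+\kappa(1+K)B+2,\qquad E_0=2\Gamma K(4B+Z_0),\qquad\Delta_0=2KZ_0+KE_0,$$
$$B_1=\max\{B,\ E_0,\ \kappa(1+K)B+1+\kappa\Delta_0\},\qquad\mu=6\kappa VB_1 .$$
Choose $\rho>0$ so that
$$\kappa\rho\big(4\mu K+(1+K)B\big)\le\tau/3.\tag{10}$$
Below, the constants in $O(\eta)$ are independent of $N$, $\sigma$ and $\beta$.

*Step 1: the reference outputs.* Let $\bar u_i$ be $u_i^*$ with the small receiver motions removed. Over a period, $\|u_i^*-\bar u_i\|_W\le4\eta\mu K$, so $|u_i^*|<2$ for small $\eta$. The input $\bar u_i$ has variation $2V$, and its period map $P_w^{2k+1}$ is a strict contraction near $y_L$. By Lemma II.3, the period map of $u_i^*$ differs from it by $O(\eta)$. Its fixed point is therefore $y_L+O(\eta)$, and $y_i^*=\Psi(\bar u_i)+O(\eta)$ uniformly. Thus all reference pairs stay within $O(\eta)$ of the loop, and those of the receivers stay within $O(\eta)$ of the current tip. We take $\eta$ so small that the latter distance, in $\|\cdot\|_1$, is less than $\rho$.

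In Steps 2 and 3 we work on the largest initial part of the stage during which the actual pairs $(u_j,y_j)$ of the receivers also stay within $\rho$ of the tip. At the start of the stage they are within $O(\eta)$ of it, because $\|C_0\zeta^-\|\le6KB$.

*Step 2: the senders.* Let $y_i^*+\eta\zeta_i^\circ$ be the output that sender $i$ would produce during the stage, from its actual initial value, if its input were exactly $u_i^*$. The function $\zeta_i^\circ$ is constant outside slot $i$. By Lemma II.1a), it moves monotonically from $\zeta_i^-$ towards zero. Slot $i$ contains $k$ full cycles starting at $-1$. Hence Step 1 and (A2) give, for small $\eta$,
$$\|\zeta_i^\circ\|_W\le2|\zeta_i^-|,\qquad|\dot\zeta_i^\circ|\le\kappa V|\zeta_i^-|\le\mu,\qquad|\zeta_i^{\circ+}|\le\vartheta^k|\zeta_i^-|.\tag{11}$$

The actual input of sender $i$ is $u_i^*-\eta(2K\zeta_i/\sqrt N+g_i)$, where $g=(K/N)H\zeta_R$. By Lemma II.3,
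$$\|\zeta_i-\zeta_i^\circ\|_W\le\Gamma\Big(\frac{2K}{\sqrt N}\|\zeta_i\|_W+\|g_i\|_W\Big).$$
Define
$$Z=\frac{\|\zeta_R\|_W}{\sqrt N},\qquad E=\Big(\sum_i\|\zeta_i-\zeta_i^\circ\|_W^2\Big)^{1/2},$$
where the sum runs over the senders. Minkowski's inequality gives $(\sum_i\|g_i\|_W^2)^{1/2}\le\|g\|_W=KZ$. Therefore $E\le\Gamma(2KE/\sqrt N+4KB+KZ)$, and for large $N$,
$$E\le2\Gamma K(4B+Z).\tag{12}$$

*Step 3: the receivers.* Write $\dot u_R=\eta(p+q+v)$, where
$$p=\frac{\dot u_R^*}{\eta},\qquad q=\dot e_R-\frac KNH\dot\zeta^\circ,\qquad v=-\frac{2K}{\sqrt N}\dot\zeta_R-\frac KNH(\dot\zeta_S-\dot\zeta^\circ).$$
The definitions and the Cauchy–Schwarz inequality give
$$\int\|p\|_\infty\le2\mu K,\qquad\int\|q\|_\infty\le(1+K)B,\qquad\Delta:=\int\|v\|\le2KZ+KE.\tag{13}$$
Since $f$ is positively homogeneous in its last argument,
$$\dot\zeta_j=f(u_j,y_j,p_j+q_j+v_j)-f(u_j^*,y_j^*,p_j).$$
Replacing both states by the tip, we obtain
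$$\dot\zeta_j=F^\circ q_j+G^\circ\big(|p_j+q_j|-|p_j|\big)+\omega_j,\qquad|\omega_j|\le\kappa|v_j|+\kappa\rho\big(2|p_j|+|q_j|\big).\tag{14}$$
The first two terms together have absolute value at most $\kappa|q_j|$. By (10) and (13),
$$Z\le B+\kappa(1+K)B+1+\kappa\Delta/\sqrt N .$$
By (12) and (13), $\Delta$ is bounded by an affine function of $Z$ that does not depend on $N$. For large $N$ it follows that $Z\le Z_0$, $E\le E_0$ and $\Delta\le\Delta_0$.

Equation (14) now shows that $\zeta_j$ changes by at most $B_1$ for each receiver. For each sender, $|\zeta_i|\le6B_1+E_0$. Hence $\|\zeta\|_\infty\le7B_1$, and $\|C_0\zeta\|$ is bounded independently of $N$. Every element is thus within $O(\eta)$ of its reference pair. We fix $\eta$ so small that the receivers are strictly closer than $\rho$ to the tip and all elements are in the interior of $\mathcal R$. The estimates then hold on the whole stage. With (11), they give (9) and
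$$\|\zeta_S^+\|_{\rm rms}\le\vartheta^kB+E_0/\sqrt N,$$
which is at most $\tau$ for large $N$.

*Step 4: the increment of the receivers.* We integrate (14) over the stage. The linear term contributes little, since
$$\Big\|\int q\,\Big\|=\frac KN\big\|H(\zeta_S^--\zeta^{\circ+})\big\|\le KB .$$
In slot $i\le N$ we have $p_j+q_j=(K/N)H_{ji}(\mu\sigma_{ji}-\dot\zeta_i^\circ)$. Because $|\dot\zeta_i^\circ|\le\mu$,
$$|p_j+q_j|-|p_j|=\frac KN\,\psi_{\sigma_{ji}}(-\dot\zeta_i^\circ).$$
As $\zeta_i^\circ$ is monotone, the integral of this expression over the slot is $(K/N)\psi_{\sigma_{ji}}(\zeta_i^--\zeta_i^{\circ+})$. Slot $N+1$ contributes zero, and slot $N+2$ contributes $\beta_j$. The total is $\Lambda(\zeta_S^--\zeta^{\circ+})_j$. Consequently,
$$\|\zeta_R^+-\zeta_R^--G^\circ\Lambda(\zeta_S^-)\|_{\rm rms}\le\kappa KB\vartheta^k+\frac\tau3+\frac{\kappa(KB+\Delta_0)}{\sqrt N},$$
which is at most $\tau$ for large $N$. $\square$

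### C. The period map

Let $X=[0,1]^d$ and let $T:X\to X$ be continuous. We say that a network *realizes $T$ with accuracy $\varepsilon$ and amplitude $\nu$* if there are a set $\Omega\subset\mathbb R^n$ and an affine map $\pi:\mathbb R^n\to\mathbb R^d$ with the following properties.

- **(R1)** In suitable affine coordinates, $\Omega=X\times\Omega'$ and $\pi$ is the first projection. The set $\Omega'$ is compact and convex, with nonempty interior.
- **(R2)** Solutions starting in $\Omega$ stay in the interior of $\mathcal R$, and $P(\Omega)\subset\operatorname{int}\Omega$.
- **(R3)** $\|\pi(P(y))-T(\pi(y))\|<\varepsilon$ for every $y\in\Omega$.
- **(R4)** $\|y-y'\|_\infty\ge\nu\|\pi(y)-\pi(y')\|_\infty$ for all $y,y'$.

Property (R4) means that the realized dynamics is visible at scale $\nu$ in the outputs of individual elements. We first record two consequences of this definition. The second uses a standard covering argument; see [16].

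**Lemma III.3.** *The following statements hold with $d=1$.*

*a) For each integer $q\ge2$ there are $T$ and $\varepsilon$ such that, in any realization with amplitude $\nu$, there are compact convex sets $\Omega_0,\dots,\Omega_{q-1}$ with nonempty interiors and $P(\Omega_j)\subset\Omega_{j+1\bmod q}$. Their mutual distances in $\|\cdot\|_\infty$ are at least $\nu/(2q)$. In particular, the network does not accommodate, and $P$ has a point of least period $q$.*

*b) There are $T$ and $\varepsilon$ such that, in any realization, $P|_\Omega$ has periodic points of every least period and topological entropy at least $\log2$.*

*Proof.* a) Let $I_j=[j/q,\ j/q+1/(2q)]$. Let $T$ send $I_j$ to the midpoint of $I_{j+1\bmod q}$, and take $\varepsilon=1/(4q)$. The sets $\Omega_j=I_j\times\Omega'$ have the stated properties. Brouwer's theorem gives a fixed point of $P^q$ in $\Omega_0$.

b) Let $I_0=[0.3,0.4]$ and $I_1=[0.6,0.7]$. Let $T$ equal $0$ at their left endpoints and $1$ at their right endpoints, and take $\varepsilon=0.1$. Write $P=(P',P'')$ in the coordinates of (R1). Given a cyclic binary word $(j_l)$, define a continuous self-map of $\prod_l(I_{j_l}\times\Omega')$ as follows. The new $x_l$ is the point of $I_{j_l}$ nearest to $x_l+x_{l+1}-P'(x_l,z_l)$, and the new $z_{l+1}$ is $P''(x_l,z_l)$.

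This map has a fixed point. There no $x_l$ is an endpoint, because $x_{l+1}-P'(x_l,z_l)$ is positive at a left endpoint and negative at a right one. The fixed point is therefore a periodic orbit of $P$ with the given itinerary. By compactness, every infinite binary sequence is also an itinerary. Hence the restriction of $P$ to the compact set of points whose orbits stay in $(I_0\cup I_1)\times\Omega'$ has the full two-shift as a factor. $\square$

We can now prove the main result of this section.

**Proposition III.4.** *Assume (A1) and (A2). For every continuous $T:X\to X$ and every $\varepsilon>0$ there are $K,\nu>0$ with the following property. For every sufficiently large power of two $N$, the network with matrix (5) and a suitable load of the form (6) realizes $T$ with accuracy $\varepsilon$ and amplitude $\nu$.*

*Proof.* We translate $X$ to $[1,2]^d$. After an arbitrarily small change of $T$, we may assume that $T(X)\subset\operatorname{int}X$.

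*Step 1: the ideal stages.* The functions $x\mapsto|\ell(x)|$, with $\ell$ affine, span a dense subspace of the continuous functions on any compact subset of $\mathbb R^d$ [15]. We apply this on $X\cup(-X)$ to the map that equals $T$ on $X$ and the identity on $-X$. It gives a map
$$Q(x)=A\,|Wx+\hat\beta|,\qquad W\in\mathbb R^{m\times d},\quad\hat\beta\in\mathbb R^m,\quad A\in\mathbb R^{d\times m},$$
such that $\tilde T(x):=-Q(-Q(x))$ maps $X$ into its interior and is within $\varepsilon/2$ of $T$. By changing the signs of rows and adding zero rows, we arrange that $\hat\beta\ge0$ and that $m\ge2d$ is a power of two.

Define $D:\mathbb R^m\to\mathbb R^d$ by $(D\xi)_l=\xi_l-\xi_{d+l}$. Splitting entries into positive and negative parts, we find an $m\times m$ matrix $\Theta$ with nonnegative entries such that $G_U|G_L|\,D\Theta=A$. Put
$$\Lambda_1(\xi)=WD\xi+\hat\beta,\qquad\Lambda_2(\xi)=\Theta|\xi|.$$
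The four ideal stages send $\xi$ to
$$G_L\Lambda_1(\xi),\qquad G_U\Lambda_2(\xi),\qquad G_U\Lambda_1(-\xi),\qquad G_L\Lambda_2(-\xi),$$
respectively. Apply them in turn to a vector with $D\xi=x$. All four results depend only on $x$. After two stages, the image under $D$ is $Q(x)$. After four it is $\tilde T(x)$, since $G_L|G_U|=-G_U|G_L|$ by (3). Choose $B_0$ so that all four results have supremum norm at most $B_0-1$ for $x\in X$, and let $B=\max\{B_0+3,\|\hat\beta\|_\infty\}$.

*Step 2: the tables.* Take $K$ so large that $K/m$ bounds the absolute values of the entries of $WD$ and $\Theta$. Divide each bank into $m$ equal groups. Let $\iota:\mathbb R^m\to\mathbb R^N$ repeat the $l$th coordinate throughout group $l$.

We give the receivers of any one group $h$ identical rows of $\sigma$. In such a row, let $p_+,p_-,p_0$ be the fractions of entries $1,-1,0$ over the senders of group $l$. Up to rounding errors $O(1/N)$, we can arrange the following.

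- In stage 1, $p_0=0$ and $(K/m)(p_+-p_-)=(WD)_{hl}$. We take $\beta=\iota\hat\beta$.
- In stage 2, $p_+=p_-$ and $(K/m)p_0=\Theta_{hl}$. We take $\beta=0$.

The maps (7) then take all their values in the range of $\iota$. In stage $s=1,2$ they satisfy $\Lambda(\iota\xi)=\iota\Lambda_s(\xi)+O(1/N)$ in each coordinate, for bounded $\xi$.

*Step 3: the trapping region.* Let $0<\delta<1$ and apply Lemma III.2 with $\tau=\delta/3$. At time zero, write the part of $\zeta$ in the first bank as $\iota\xi+z'$, with $z'$ orthogonal to the range of $\iota$. Let $z''$ be the part in the second bank. Define $\pi(y)=D\xi$, and define $\Omega$ by
$$D\xi\in X,\qquad|\xi_l|\le B_0\ \ (l>d),$$
$$\|z'\|_{\rm rms},\ \|z''\|_{\rm rms}\le\delta,\qquad\|z'\|_\infty,\ \|z''\|_\infty\le5B_1 .$$
This gives (R1). The coordinates of $\xi$ are group averages of $\zeta$, so (R4) holds with $\nu=\eta/2$.

A state in $\Omega$ satisfies the hypotheses of Lemma III.2. By (8), after each stage the senders have rms norm at most $\tau$. By (8) and the Lipschitz bound on $\Lambda$, the receivers are then within $c(\delta+1/N)$, in rms norm, of $\iota$ applied to the ideal result. The constant $c$ does not depend on $\delta$ or $N$. For small $\delta$ and large $N$, this and (9) verify the hypotheses for the next stage. The lemma thus applies to all four stages.

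Consider the state after stage 4. For small $\delta$ and large $N$, the new $\xi$ satisfies $|\xi_l|<B_0$ and $D\xi\in\operatorname{int}X$, and (R3) holds. The second bank has just been erased, so $\|z''\|_{\rm rms}\le\tau$ and $\|z''\|_\infty\le2B_1$. The first bank was erased in stage 3 and then received a vector in the range of $\iota$, up to an error $\tau$. Hence $\|z'\|_{\rm rms}\le2\tau<\delta$. Finally, (9) gives $\|z'\|_\infty\le3B_1+B_0<5B_1$. All inequalities defining $\Omega$ hold strictly, which proves (R2). $\square$

Let $\gamma_n$ be the supremum of the numbers $\gamma\le1/\kappa$ such that every network of $n$ elements with $\|C\|<\gamma$ accommodates under every periodic load.

**Corollary III.5.** *Assume (A1), and suppose that $f_1,f_2$ do not depend on $u$ and that $f_1(\alpha)\ne0$. There is a constant $K'$ such that, for all $n$,*
$$\frac1{2\kappa\sqrt n}\le\gamma_n\le\frac{K'}{\sqrt n}.$$

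*Proof.* The lower bound follows from Proposition III.1 and $\|C\|_1\le\sqrt n\,\|C\|$.

For large $n$, choose a power of two $N$ with $n/4<N\le n/2$. Lemmas II.2b) and III.3a) and Proposition III.4 give a network of $2N$ elements that does not accommodate, with $\|C_0\|\le6K/\sqrt n$. Add $n-2N$ uncoupled elements, each with diagonal entry $c=\|C_0\|$, load $w+c\Psi(w)$ and output $\Psi(w)$. This proves the upper bound for large $n$. The remaining values of $n$ are covered by increasing $K'$. $\square$

## IV. THE DUHEM NETWORK WITH ONE SIMPLE PERIODIC INPUT

The load (6) acts on every element with a different waveform. In this section we show that further copies of the same operator can generate these waveforms from $w$.

### A. Synthesis of the load

Let $\mathcal S_0$ be the smallest linear space of periodic scalar signals that contains $1$ and $w$, and that contains $\Psi(v)$ whenever $v\in\mathcal S_0$ is nonconstant with $\max|v|<2$. Let $\mathcal S$ be its closure for $\|\cdot\|_W$ on $[0,2]$.

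**Lemma IV.1.** *Assume (A1) and (A2). If $v\in\mathcal S$ is nonconstant and $\max|v|<2$, then $\Psi(v)\in\mathcal S$. Moreover, $\mathcal S$ contains every antiperiodic signal. In particular, it contains the components of the loads in Proposition III.4.*

*Proof.* Let $v_j\to v$ with $v_j\in\mathcal S_0$. The values $\Psi(v_j)(0)$ are bounded, and by Lemma II.3 each of their limit points is a fixed point of $P_v$. They therefore converge to $\Psi(v)(0)$, and the same lemma gives $\Psi(v_j)\to\Psi(v)$. This proves the first claim.

We identify an antiperiodic signal with its restriction to $[0,1]$. The map $v\mapsto\dot v$ is then an isomorphism from the antiperiodic signals onto $L^1(0,1)$. Let $\mathcal A$ be the closed subspace of those that belong to $\mathcal S$. We call $p\in\mathcal A$ a *ramp* if it is an increasing bi-Lipschitz map of $[0,1]$ onto $[-1,1]$. The signal $w$ is a ramp.

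*Step 1: a static nonlinearity.* For a ramp $p$ we have $\Psi(-p)(t)=\Psi(p)(t+1)$. Hence $\frac12(\Psi(p)-\Psi(-p))$ is antiperiodic. On $[0,1]$ it equals $h\circ p$, where
$$h(s)=\tfrac12\big(y_+(s)-y_-(-s)\big).$$
Put $g(s)=h(s)-h(1)s$. Then $g\circ p\in\mathcal A$ for every ramp $p$. The function $g$ vanishes at $\pm1$ and has a Lipschitz derivative. It is concave or convex by (A2), and its integral is nonzero by (3). It therefore has no zero in $(-1,1)$.

If $p$ is a ramp and $|\lambda|\max|g'|<1$, then $p+\lambda\,g\circ p$ is a ramp. Since $|g|$ is bounded away from zero on compact subsets of $(-1,1)$, finitely many such steps produce a ramp with $p(t_0)=s_0$, for any prescribed $t_0\in(0,1)$ and $s_0\in(-1,1)$.

*Step 2: products.* Let $p$ be a ramp, and let $q\in\mathcal A$ be Lipschitz with $q(0)=q(1)=0$. For small $\lambda$, the signal $p+\lambda q$ is a ramp, and
$$\frac{g(p+\lambda q)-g(p)}{\lambda}\longrightarrow g'(p)\,q\qquad\text{in }\|\cdot\|_W\text{ as }\lambda\to0.$$
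Indeed, the derivatives are uniformly bounded, and they converge almost everywhere because $g''(p(t))$ exists for almost every $t$. Thus $g'(p)q\in\mathcal A$, and this signal is again Lipschitz and zero at the endpoints. By iteration, $\varphi(g'(p))\,q\in\mathcal A$ for every polynomial $\varphi$. By approximation, the same holds for every $\varphi\in C^1(\mathbb R)$.

*Step 3: density.* Let $\ell\in L^\infty(0,1)$ satisfy $\int\ell\dot v=0$ for all $v\in\mathcal A$, and take $q=g\circ w$. Fix $s_0\in(-1,1)$ at which $g''$ exists and is nonzero. Given a Lebesgue point $t_0\in(0,1)$ of $\ell$, choose a ramp with $p(t_0)=s_0$. The function
$$\phi=\frac{g'(p)-g'(s_0)}{g''(s_0)}$$
is Lipschitz and nondecreasing, and $|\phi(t)|\ge c|t-t_0|$ for some $c>0$.

Let $\chi$ be a nondecreasing $C^1$ function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $\chi_\lambda=\chi(\phi/\lambda)$. By Step 2, $\chi_\lambda q\in\mathcal A$. For small $\lambda>0$, the derivative $\dot\chi_\lambda$ is nonnegative, has integral one, is $O(1/\lambda)$, and is supported within $O(\lambda)$ of $t_0$. Testing $\ell$ against $\chi_\lambda q$ and letting $\lambda\to0$ gives
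$$\ell(t_0)q(t_0)=-\int_{t_0}^1\ell\,\dot q\,dt .$$
So $\ell q$ agrees almost everywhere with an absolutely continuous function whose derivative is $\ell\dot q$. Since $q$ has no interior zero, the quotient rule shows that $\ell$ is constant almost everywhere. Testing against $w$ gives $\ell=0$. By the Hahn–Banach theorem, $\mathcal A$ contains every antiperiodic signal.

The last claim follows from (6), since $u^*$ and $e$ are antiperiodic. $\square$

The signals in $\mathcal S_0$ come from cascades in which information flows in one direction. The next lemma implements such cascades with a small symmetric matrix. Each level is copied so many times that the following levels hardly react on it.

**Lemma IV.2.** *Suppose that a network with matrix $C_0$ and with load components in $\mathcal S$ realizes $T$ with accuracy $\varepsilon$ and amplitude $\nu$. For every $\gamma>\|C_0\|$, the same is true of a network with $\|C\|<\gamma$ and a load $a+bw$, where $a$ and $b$ are constant vectors.*

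*Proof.* We call the given network the *core*. Its set $\Omega$ is compact, and the conditions in (R2) and (R3) are open. By Lemma II.3, they survive any sufficiently small perturbation of the load on $[0,2]$ in $\|\cdot\|_W$. We may therefore assume that the components of the load lie in $\mathcal S_0$. There are then finitely many signals $z_k=\Psi(v_k)$, $1\le k\le m$, such that
$$v_k=a_k+b_kw+\sum_{l<k}L_{kl}z_l,\qquad1\le k\le m+1 .$$
Here $v_1,\dots,v_m$ are scalar and nonconstant, with $\max|v_k|<2$. The signal $v_{m+1}$ is the load of the core, so its coefficients are vectors.

Let $M$ be a large integer. For $k\le m$, introduce a population of $M_k=M^{m+1-k}$ elements, each with load $a_k+b_kw$. Regard the core as population $m+1$, with load $a_{m+1}+b_{m+1}w$. Define a symmetric matrix $C'$ that vanishes within each population. Its entry between an element of population $k$ and an element of population $l<k$ is $-L_{kl}/M_l$, where the appropriate component of $L_{kl}$ is used if $k=m+1$.

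For $k\le m$, the corresponding block has norm $|L_{kl}|\sqrt{M_k/M_l}$. For $k=m+1$ its norm is $\|L_{kl}\|/\sqrt{M_l}$. Thus $\|C'\|=O(M^{-1/2})$. For large $M$, the matrix
$$C=\operatorname{diag}(0,C_0)+C'+M^{-1/4}I$$
is positive definite and has norm less than $\min\{\gamma,1/\kappa\}$.

Start the core in $\Omega$, and start each element of population $k\le m$ in
$$I_k=[z_k(0)-\delta_k,\ z_k(0)+\delta_k],\qquad0<\delta_k\le1 .$$
Let $z_{m+1}$ be the solution of the isolated core from the same initial state, and put $\delta_{m+1}=0$. We measure errors in $\|\cdot\|_W$ on $[0,2]$. For $k\le m$, let $E_k$ and $U_k$ be the largest distances of the outputs and inputs of population $k$ from $z_k$ and $v_k$. For the core, let $E_{m+1}$ be the distance of its output $y$ from $z_{m+1}$, and let $U_{m+1}$ be the distance of its effective load $u+C_0y$ from $v_{m+1}$.

An earlier population $l$ acts on population $k$ through $L_{kl}$ times its average output. The later populations and the diagonal term $M^{-1/4}I$ have total weight $O(M^{-1/4})$. Together with Lemma II.3, this gives
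$$E_k\le\Gamma(\delta_k+U_k),\qquad U_k\le c\sum_{l<k}E_l+cM^{-1/4}\Big(1+\sum_{l=1}^{m+1}E_l\Big).$$
The constants do not depend on $M$, on the $\delta_k$, or on the initial state. By induction on $k$, the sum $\sum_lE_l$ is at most a constant times $1+M^{-1/4}\sum_lE_l$. It is thus bounded for large $M$, and a second induction gives
$$U_k\le c'\Big(\sum_{l<k}\delta_l+M^{-1/4}\Big).\tag{15}$$

By Lemma II.1b), $P_{v_k}$ maps $I_k$ into its interior. Fix $\delta_k$ so small that the outputs for the input $v_k$ starting in $I_k$ remain in the interior of $Y$. If $U_k$ is then sufficiently small, Lemma II.3 shows that the elements of population $k$ stay in the interior of $\mathcal R$ and return to the interior of $I_k$. Likewise, the core retains (R2) and (R3) if $U_{m+1}$ is sufficiently small.

By (15), all these requirements are met by choosing $\delta_m,\delta_{m-1},\dots,\delta_1$ sufficiently small, in this order, and then $M$ sufficiently large. The set $\Omega\times\prod_kI_k^{M_k}$, with $\pi$ acting on the core, satisfies (R1)–(R4). $\square$

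### B. Universality

We now state the main result of the paper.

**Theorem IV.3.** *Let a Duhem operator satisfy (A1) and (A2). For every $d\ge1$, every continuous map $T:[0,1]^d\to[0,1]^d$ and every $\varepsilon>0$, there is $\nu>0$ with the following property. For every $\gamma>0$ there are an integer $n$, vectors $a,b\in\mathbb R^n$ and a symmetric positive definite matrix $C$ with $\|C\|<\gamma$, such that the network*
$$u=a+bw-Cy,\qquad\dot y_i=f(u_i,y_i,\dot u_i),\quad i=1,\dots,n,\tag{16}$$
*realizes $T$ with accuracy $\varepsilon$ and amplitude $\nu$.*

*Proof.* Take $K$ and $\nu$ from Proposition III.4, and choose $N$ so large that this proposition applies and $3K/\sqrt N<\gamma$. By Lemma IV.1, the components of the resulting load lie in $\mathcal S$. Lemma IV.2 gives (16). $\square$

A small change of $C$ acts as a small change of the load. By Lemma II.3, the conclusion therefore persists on an open set of parameters $(a,b,C)$. Combining the theorem with Lemma III.3 gives the following.

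**Corollary IV.4.** *Assume (A1) and (A2). Each of the following occurs in networks (16) with arbitrarily small $\|C\|$.*

*a) For a prescribed $q\ge2$, there is a solution whose least period is $q$ load cycles. For a nonempty open set of initial states, the sequence $y(2j)$ visits $q$ disjoint regions cyclically, and $\|y(2j+2)-y(2j)\|_\infty$ is bounded below by a positive constant independent of $j$ and of the bound on $\|C\|$.*

*b) The period map has periodic points of every least period, and topological entropy at least $\log2$ on a compact trapping region.*

For smooth operators, the only exception is the absence of hysteresis loops.

**Corollary IV.5.** *Let $f_1,f_2$ be $C^1$ and satisfy (A1), with $\partial_yG<0$ on the anhysteresis curve. Exactly one of the following holds.*

*a) Every loop collapses onto the anhysteresis curve, and every network accommodates.*

*b) The conclusions of Theorem IV.3 and Corollary IV.4 hold.*

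*Proof.* If $f_1(u,\alpha(u))\ne\alpha'(u)$ for some $u$, then Lemma II.2a) gives b).

Otherwise $\alpha(u(t))$ is an output for every input, so every loop collapses. In this case $\alpha$ is $\kappa$-Lipschitz on $J$. Consider a solution of (4) that remains in $\mathcal R$. By Lemma II.1a), each difference $z_i=y_i-\alpha(u_i)$ converges. If $t-t'$ is a multiple of the period, then
$$(1-\kappa\|C\|)\,\|y(t)-y(t')\|\le\|z(t)-z(t')\|.$$
Hence the functions $y(\cdot+2j)$ converge uniformly to a periodic function, which proves a). The two alternatives exclude each other by Corollary IV.4a). $\square$

### C. Case examples

*The Bouc–Wen and Dahl models.* Let
$$f_{1,2}(y)=c_0-c_1|y|^p\mp c_2\,y|y|^{p-1},\qquad p\ge1,\quad c_0\ne0,\quad c_2>0,\quad|c_1|\le c_2 .$$
The Dahl model is the case $p=1$, $c_1=0$. Babuška's conditions amount to $|c_1|\le c_2$, as observed in [5], and $G=-c_2y|y|^{p-1}$ is strictly decreasing. Lemma II.2b) applies with $\alpha=0$. Both Theorem IV.3 and Corollary III.5 therefore hold for these models.

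*The Coleman–Hodgdon model.* Let $\dot y=c\,(g(u)-y)|\dot u|+h(u)\dot u$, with $c>0$ and $g,h\in C^1$. Then (A1) holds with $\alpha=g$ and $\partial_yG=-c$. By Corollary IV.5, the weakly coupled networks are universal exactly when $h\not\equiv g'$.

*The butterfly operators of [5].* These have $f_1=c_1(u)-y$ and $f_2=y-c_2(u)$, with smooth $c_1,c_2$. Here $\alpha=(c_1+c_2)/2$ and $\partial_yG=-1$. The networks are universal exactly when $c_1-c_2\not\equiv c_1'+c_2'$. For the cubic level curves used in [5], this holds whenever their cubic coefficients differ.

## V. CONCLUSIONS

We have shown that accommodation of a Duhem operator does not pass to elastic assemblies of its copies. Under (A1) and (A2), one simple periodic input and a coupling of arbitrarily small spectral norm suffice to approximate any continuous self-map of a cube on a trapping region. For these operators there is therefore no counterpart of the Frederick–Armstrong theorem, and no small-gain condition on the spectral norm that is independent of the size of the assembly. For input-independent vector fields, a bound on the absolute column sums of the coupling does guarantee accommodation, and the critical spectral norm under general periodic loads is of order $n^{-1/2}$.

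Our proof gives no useful bound on the number of elements needed with a single input. The smallest network that fails to accommodate, and the behavior of couplings with a prescribed geometry such as that of a plate, remain to be determined.
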